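\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Fisher information of the initialization and polynomial-time\\ reconstruction of training data from final weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

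\begin{document}
\maketitle

\begin{abstract}
We study whether the training inputs of a wide neural network can be recovered from its final weights when the random initialization is kept secret.
For uniform and truncated normal initializations, we give a polynomial-time algorithm that recovers all the inputs of a non-degenerate dataset at polynomial width.
It applies to any fixed depth, to ReLU and to the usual smooth activations, and it does not require training to have converged.
The quantity that governs the problem is the Fisher information $\I$ of the law of one initial weight.
For shallow smooth networks, the smallest error that any method can achieve at large width has order exactly $\I^{-1/2}$, so that consistent reconstruction is possible if and only if $\I=\infty$.
\end{abstract}

\section{Introduction}

Neural networks are routinely trained on sensitive data and then released.
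Experiments show that individual training examples can sometimes be read back from the weights \cite{haim,balle,loo}.
This has prompted a search for conditions under which reconstruction provably succeeds or provably fails.

Much of this work concerns wide networks in the Neural Tangent Kernel (NTK) regime \cite{jacot,lee}.
There, the displacement $\theta_T-\theta_0$ of the parameters is close to a linear combination of the gradients at the training inputs.
An attacker who knows such a combination, and the point at which the gradients are taken, can hope to invert it \cite{loo,wang}.

A released model, however, contains $\theta_T$ and not $\theta_0$.
The displacement stays bounded as the width grows, while the initialization has unit variance in every direction.
No fixed linear measurement of the weights therefore improves with the width.
Experiments also suggest that a secret initialization is protective: it weakens reconstruction \cite{balle}, membership inference \cite{hyland} and privacy audits \cite{jagielski}.
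The authors of \cite{jagielski} ask how the amount of initial randomness should enter a privacy analysis.

This leaves two questions.
Can the training set of a deep network be recovered, provably and efficiently, from the final weights alone?
And which property of the initialization decides how much it hides?

\subsection{Our contributions}

We answer the first question affirmatively for uniform and truncated normal weights, the default laws for dense layers in PyTorch, Keras and Flax.
For a network of fixed depth and width $m$ in the NTK parametrization, our algorithm returns estimates $\hat x_i$ of all the training inputs with
\[
 \max_i\|\hat x_i-x_i\|=\mathcal O\big(m^{-1/10}\sqrt{\log m}\big).
\]
The implied constant is polynomial in the sample size and the input dimension (Theorem \ref{thm:main} and Corollary \ref{cor:default}).
The algorithm is not given the initialization, the labels, the loss, the step sizes or any training point.
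For the square loss, the guarantee holds after any number of gradient steps.

For the second question, the relevant quantity is the Fisher information $\I$ of the law of one weight.
At every depth, the error of our algorithm is $\mathcal O(\I^{-1/2})$ as $m\to\infty$.
For one hidden layer and a smooth activation we prove a matching lower bound for all estimators (Theorem \ref{thm:converse}).
Two initializations with the same variance and nearly the same density can thus behave in opposite ways.

\subsection{Related work}

The attack of \cite{haim} starts from the optimality conditions of margin maximization.
Rigorous results in this direction cover univariate shallow ReLU networks \cite{smorodinsky} and two-layer networks with polynomial activations \cite{shen}; see \cite{decay} for stationary points of training with weight decay.
These arguments rest on a stationarity equation, which we do not assume.

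In the kernel regime, \cite{loo} proved reconstruction at infinite width when the initial parameters are known.
Finite-width results for random feature models appear in \cite{iurada,tansley}.
The closest algorithmic work is \cite{wang}, which recovers a batch by tensor decomposition from a gradient evaluated at known random parameters.
To our knowledge, no earlier published guarantee covers a deep network, trained in all its layers for finitely many steps, whose initialization is unknown.

Several of our tools come from elsewhere.
Score-function tensors are due to \cite{janzamin}, and we decompose them by simultaneous diagonalization \cite{leurgans,bhaskara}.
We control ReLU gradients by counting sign changes, as in \cite{allenzhu}.
For the square loss we compare training with its linearization and retain the randomness of the initial output, as in \cite{lee,mosig}.
The role of Fisher information in detecting square-summable translates of an i.i.d.\ sequence goes back to Shepp \cite{shepp}; here the translate is unknown and is itself a function of the sequence.
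Fisher information was used to bound leakage from mechanisms that add noise in \cite{hannun,guo}.

\subsection{Structure of the paper}

Section \ref{sec:notation} describes the model.
Section \ref{sec:main} states the results and outlines the algorithm, and Section \ref{sec:discussion} discusses their limitations.
Complete proofs are in the appendices.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry.
The entrywise product is $\odot$, and scalar functions act entrywise.
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the depth $L$, the activation $\Phi$, and the numbers $b$ and $r$ of Section \ref{sec:main}.
Running times refer to real arithmetic, with spectral decompositions and evaluations of known functions of one variable available at polynomial cost.

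\subsection{Neural networks}

Inputs lie in $\mathbb X=\{(\tilde x,1):\tilde x\in\R^{d-1},\ \|\tilde x\|\le1\}$, where $d\ge2$.
The last coordinate provides the biases of the first layer.
A network with $L\ge1$ hidden layers of width $m\ge2$ is defined by $z^{(0)}=x$ and
\[
 h^{(l)}=W^{(l)}z^{(l-1)},\qquad z^{(l)}=\frac{\Phi(h^{(l)})}{\sqrt m},\qquad f(x;\theta)=W^{(L+1)}z^{(L)} .
\]
Here $W^{(1)}\in\R^{m\times d}$, $W^{(L+1)}\in\R^{1\times m}$, the other matrices are $m\times m$, and $\theta$ collects all of them.
With $D^{(l)}=\mathrm{diag}\,\Phi'(h^{(l)})$, backpropagation reads
\begin{equation}\label{eq:backprop}
 \beta^{(L+1)}=1,\qquad \beta^{(l)}=\frac1{\sqrt m}D^{(l)}W^{(l+1)\top}\beta^{(l+1)},\qquad \nabla_{W^{(l)}}f=\beta^{(l)}z^{(l-1)\top}.
\end{equation}
At a kink, $\Phi'$ takes a fixed value between the one-sided derivatives and \eqref{eq:backprop} defines $\nabla f$.

\subsection{Training and reconstruction}

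Let $\X=(x_1,\dots,x_n)\in\mathbb X^n$ be the training inputs and $y_1,\dots,y_n$ their labels.

\begin{defn}
A \emph{run with budget $R$} is a sequence $\theta_0,\dots,\theta_T$ such that
\[
 \theta_{t+1}=\theta_t+\sum_{i=1}^n a_{t,i}\nabla f(x_i;\theta_t),\qquad \sum_{t,i}|a_{t,i}|\le R .
\]
The real numbers $a_{t,i}$ may depend on $\theta_0$ in any way.
The \emph{coefficient} of example $i$ is $a_i=\sum_t a_{t,i}$.
\end{defn}

This covers gradient descent and its stochastic variants, with arbitrary losses, step sizes, batches and gradient clipping.
Full-batch gradient descent with step size $\eta$ has $a_{t,i}=-\frac\eta n\,\partial_z\ell(f(x_i;\theta_t),y_i)$.
Our two examples are the square loss $\ell(z,y)=\frac12(z-y)^2$ with $|y|\le1$, and the logistic loss $\ell(z,y)=\log(1+e^{-yz})$ with $y=\pm1$.

The error of an estimate $\hat\X$ is $\dist(\hat\X,\X)=\min_\pi\max_i\|\hat x_{\pi(i)}-x_i\|$, where $\pi$ ranges over permutations.

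\section{Assumptions and main results}\label{sec:main}

\begin{ass}\label{ass:init}
The entries of $\theta_0$ are i.i.d.\ with an even log-concave density $p$, of variance one and supported in $[-b,b]$.
\end{ass}

\begin{ass}\label{ass:act}
One of the following holds.
\begin{enumerate}
\item[(a)] $\Phi(t)=\max\{t,\alpha t\}$ with $0\le\alpha<1$.
\item[(b)] $\Phi$ is real analytic and not a polynomial, each of its derivatives of order at least one is bounded, and $\Phi'(t)+\Phi'(-t)>0$ for all $t$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:data}
For an integer $r\ge1$ and some $\sigma\in(0,1]$, we have $\|\sum_i v_i\,x_i^{\otimes r}\|\ge\sigma\|v\|$ for all $v\in\R^n$.
\end{ass}

\begin{rem}
Assumption \ref{ass:act} includes ReLU, tanh, the sigmoid, softplus, GELU and SiLU.
By polynomial interpolation, any $n$ distinct inputs satisfy Assumption \ref{ass:data} for some $r\le n$ and $\sigma>0$.
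If the $\tilde x_i$ are unit vectors with $|\tilde x_i\cdot\tilde x_j|^r\le1/(2n)$ for $i\ne j$, it holds with $\sigma^2=1/2$ by Gershgorin's theorem.
Thus $n\le d^{\,q}$ uniformly random unit vectors satisfy it with any fixed $r>2q$, with high probability as $d\to\infty$.
\end{rem}

\begin{defn}
The \emph{Fisher information} of $p$ is $\I=\int p'^2/p$ if $p$ is absolutely continuous on $\R$, and $\I=\infty$ otherwise.
A \emph{filter} is an odd $C^2$ function $s:\R\to\R$ such that $\int s'p=1$ and $M(s)=\max_{0\le j\le2}\sup|s^{(j)}|$ is finite.
We put $\nu(s)=(\int s^2p)^{1/2}$.
\end{defn}

By \cite[Chapter 4, Theorem 4.2]{huber}, $\I$ is the supremum of $(\int s'p)^2/\int s^2p$ over $s\in C^1_c(\R)$.
Mollifying $s$ and taking its odd part gives
\begin{equation}\label{eq:huber}
 \inf_{s\ \mathrm{filter}}\nu(s)=\I^{-1/2}.
\end{equation}
Taking $s(t)=t$ on $[-b,b]$ shows that $\I\ge1$.

\begin{thm}\label{thm:main}
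Let Assumptions \ref{ass:init}, \ref{ass:act} and \ref{ass:data} hold.
Fix a filter $s$ and numbers $R\ge1$ and $a_*,\delta\in(0,1)$, and put
\[
 \Delta=\Big(\frac{ndR}{\sigma a_*\delta}\Big)^{C}\left(\nu(s)+\Big(\frac{M(s)}{m^{1/2}}+\frac1{m^{1/6}}\Big)\sqrt{\log m}\right).
\]
There is a randomized algorithm that takes $\theta_T$ and $(p,s,\Phi,n,r,\sigma,\delta)$ as input, runs in time $(md)^C$, and has the following property.
If $\Delta\le1$, then with probability at least $1-\delta$, for every run with budget $R$ and $\min_i|a_i|\ge a_*$, its output satisfies
\[
 \dist(\hat\X,\X)\le\Delta .
\]
\end{thm}

Some condition on the coefficients is necessary, since a run may ignore an example.
Gradient descent satisfies ours whatever the labels are.

\begin{prop}\label{prop:gd}
Let Assumptions \ref{ass:init}, \ref{ass:act} and \ref{ass:data} hold, and run $T\ge1$ steps of gradient descent with step size $0<\eta\le c$.
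Put $Q=(nd/(\eta\sigma\delta))^C$.
If $m\ge Q^C$, then with probability at least $1-\delta$ we have $\min_i|a_i|\ge1/Q$, and the run has budget $Q$ for the square loss and budget $T$ for the logistic loss.
\end{prop}

\begin{cor}\label{cor:default}
In the setting of Proposition \ref{prop:gd}, suppose that $p\ge p_0>0$ on $[-b,b]$, as for the uniform and truncated normal laws.
There is a constant $C$, which now also depends on $p_0$, such that for $\eps\in(0,1)$ and
\[
 m\ge\Big(\frac{nd}{\eta\sigma\delta\eps}\Big)^C\quad\text{(square loss)},\qquad
 m\ge\Big(\frac{ndT}{\eta\sigma\delta\eps}\Big)^C\quad\text{(logistic loss)},
\]
all the training inputs can be recovered from $\theta_T$ within distance $\eps$, in polynomial time and with probability at least $1-\delta$.
\end{cor}

The next result shows that the term $\nu(s)$ in Theorem \ref{thm:main} cannot be improved in general.
Fix $n,d,r,\sigma,\eta$ and $T$.
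Let $\mathcal E_m(p)$ be the infimum of the $\eps$ for which some estimator based on $\theta_T$ has error at most $\eps$, with probability at least $3/4$, on every dataset satisfying Assumption \ref{ass:data}.
The running time of the estimator is unrestricted.

\begin{thm}\label{thm:converse}
Let $L=1$ and let Assumptions \ref{ass:init} and \ref{ass:act}(b) hold.
Run $T\ge1$ steps of gradient descent on the logistic loss, with $0<\eta\le\eta_0(d,b,\Phi)$.
\begin{enumerate}
\item There are $C_1$ and $m_0$, depending only on $d,T,b,\Phi$, with the following property.
If $m\ge m_0$ and two datasets differ only in that one input $x$ is replaced by $x'\neq x$, then the total variation distance between the two laws of $\theta_T$ is at most $C_1\sqrt{\I}\,\|x-x'\|/n$.
\item Suppose that some $\X$ satisfies Assumption \ref{ass:data} with a constant larger than $\sigma$.
There are $c_2,C_2>0$, depending on $p$ only through $b$, such that
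\[
 c_2\,\I^{-1/2}\le\liminf_{m\to\infty}\mathcal E_m(p)\le\limsup_{m\to\infty}\mathcal E_m(p)\le C_2\,\I^{-1/2}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
For $p(t)\propto(b^2-t^2)_+^q$, the Fisher information is infinite exactly when $0\le q\le1$.
Consistent reconstruction is therefore possible for $q\le1$ and impossible for $q>1$, although the limiting kernels vary continuously with $q$.
\end{rem}

\subsection{Sketch of proof of Theorem \ref{thm:main}}

Let $W$ be the initial value of $W^{(2)}$ and $V$ its displacement.
The attacker can apply a filter to each entry of $W+V$, and
\[
 s(W+V)\approx s(W)+s'(W)\odot V .
\]
The entries of $s'(W)$ have mean one, so the second term acts like $V$ after averaging.
The first term is noise with standard deviation $\nu(s)$ per entry.
The filter thus preserves the displacement and multiplies the size of the initialization by $\nu(s)$.
For the uniform law, a good filter discards every weight except those very near the ends of the interval.

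To carry out the averaging, put $\bar\beta(\theta)=m^{-(L-1)/2}\,W^{(3)\top}\cdots W^{(L+1)\top}$, with $\bar\beta=1$ if $L=1$.
For a function $\psi$ on $\R^d$, define
\[
 \T_\psi(\theta)=\frac1{\sqrt m}\sum_{u,v}\bar\beta_u(\theta)\,s(W^{(2)}_{uv})\,\psi(W^{(1)}_v),
\]
where $W^{(1)}_v$ is the $v$-th row of $W^{(1)}$.
This statistic can be evaluated at $\theta_T$.
Write
\[
 \kappa_i=\bar\beta(\theta_0)\cdot\beta^{(2)}(x_i;\theta_0),\qquad \iota=\log(mn/\delta),
\]
and let $w$ denote a vector with i.i.d.\ entries of density $p$.
Lemma \ref{lem:init} shows that the $\kappa_i$ are bounded away from zero.

\begin{prop}\label{prop:stat}
Let Assumptions \ref{ass:init} and \ref{ass:act} hold, and let $\psi:\R^d\to[-1,1]$ be $1$-Lipschitz.
If $m\ge C\iota^3$ and $1\le R\le c\sqrt m$, then with probability at least $1-\delta$, every run with budget $R$ satisfies
\[
 \Big|\T_\psi(\theta_T)-\sum_i a_i\kappa_i\,\E[\Phi(w\cdot x_i)\psi(w)]\Big|
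 \le\frac{CR\,\nu(s)}{\sqrt\delta}+CR^2\sqrt\iota\,\Big(\frac{M(s)}{m^{1/2}}+\frac1{m^{1/6}}\Big).
\]
\end{prop}

We next choose $\psi$ so that the expectations are rank-one tensors.
The usual score functions are unavailable, because $p$ is not smooth.
We smooth $p$ at a scale that costs only a power of $d$, and multiply by a random polynomial so that no example receives a negligible weight.

\begin{prop}\label{prop:probe}
Let Assumptions \ref{ass:init} and \ref{ass:act} hold, and put $k=2r+1$ and $\Lambda=(nd/\delta)^C$.
There is a random map $\psi:\R^d\to(\R^d)^{\otimes k}$, independent of the data and computable in time $d^C$, such that with probability at least $1-\delta$ its entries are bounded by $\Lambda$ and $\Lambda$-Lipschitz, and
\[
 \E_w[\Phi(w\cdot x_i)\psi(w)]=\gamma_i\,x_i^{\otimes k},\qquad \Lambda^{-1}\le|\gamma_i|\le\Lambda,\qquad i=1,\dots,n .
\]
\end{prop}

The algorithm draws $\psi$, computes $\T_\psi(\theta_T)\approx\sum_ia_i\kappa_i\gamma_i\,x_i^{\otimes k}$, and decomposes this tensor.

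\section{Discussion}\label{sec:discussion}

We have shown that a secret initialization with sharp edges does not prevent the reconstruction of training data from a wide network, and that Fisher information measures the protection it gives.
Several limitations remain.
\begin{enumerate}
\item The width is polynomial for fixed $L$ and $r$, but its exponent is large and, for analytic activations, is obtained by compactness.
We ran no experiments and make no claim about the widths used in practice.
\item Theorem \ref{thm:converse} concerns one hidden layer, smooth activations, bounded weights and a fixed number of steps.
It is sharp in $\I$, but not in $n$, $d$ or $T$.
\item We work in the NTK parametrization with exact weights.
Rounding, added noise, weight decay and coordinatewise adaptive methods are not covered.
\item We recover the inputs.
We have not analyzed the recovery of the labels.
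\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{allenzhu} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{balle} B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S\&P, 2022.
\bibitem{bvh} A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44, 2016.
\bibitem{bhaskara} A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
\bibitem{cw} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 2001.
\bibitem{guo} C. Guo, B. Karrer, K. Chaudhuri, L. van der Maaten. Bounding training data reconstruction in private (deep) learning. ICML, 2022.
\bibitem{haim} N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
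\bibitem{hannun} A. Hannun, C. Guo, L. van der Maaten. Measuring data leakage in machine-learning models with Fisher information. UAI, 2021.
\bibitem{hensley} D. Hensley. Slicing convex bodies: bounds for slice area in terms of the body's covariance. Proc. Amer. Math. Soc. 79, 1980.
\bibitem{huber} P. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{hyland} S. Hyland, S. Tople. An empirical study on the intrinsic privacy of stochastic gradient descent. arXiv:1912.02919.
\bibitem{iurada} L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). Preprint, 2025.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{jagielski} M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: how private is private SGD? NeurIPS, 2020.
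\bibitem{janzamin} M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
\bibitem{lee} J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
\bibitem{leurgans} S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl. 14, 1993.
\bibitem{loo} N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.
\bibitem{mosig} E. Mosig Garc\'ia, A. Agazzi, D. Trevisan. Quantitative convergence of trained single layer neural networks to Gaussian processes. NeurIPS, 2025.
\bibitem{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
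\bibitem{rv} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18, 2013.
\bibitem{sw} A. Saumard, J. Wellner. Log-concavity and strong log-concavity: a review. Stat. Surv. 8, 2014.
\bibitem{shen} Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.
\bibitem{shepp} L. Shepp. Distinguishing a sequence of random variables from a translate of itself. Ann. Math. Statist. 36, 1965.
\bibitem{smorodinsky} G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. Preprint, 2024.
\bibitem{stewart} G. Stewart, J. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{tansley} E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
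\bibitem{wang} Z. Wang, J. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.
\bibitem{decay} The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
\end{thebibliography}

\appendix

\section{Auxiliary and related results}

Assumptions \ref{ass:init} and \ref{ass:act} are in force throughout the appendices.
It suffices to prove each probabilistic statement with failure probability $C\delta$, since $\delta$ can then be divided by a constant.
Besides the inequalities of Hoeffding and Bernstein, we use the following known facts.

\begin{enumerate}
\item[(F1)] Nonzero linear combinations of independent variables with even log-concave densities have even log-concave densities \cite{sw}.
Such a density with variance $\tau^2$ is largest at $0$, where its value lies between $1/(\sqrt{12}\,\tau)$ and $1/\tau$ \cite{hensley}.
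In particular, $w\cdot v$ has density at most $1/\|v\|$.
\item[(F2)] Let $Y$ have at most $m$ rows and columns, with independent symmetric entries of variance at most $\nu^2$ and absolute value at most $M$.
Then $\|Y\|_\op\le C(\nu\sqrt m+M\sqrt{\log(2m/\delta)})$ with probability at least $1-\delta$.
This is \cite[Corollary 3.12]{bvh}, applied to the symmetric dilation of $Y$.
\item[(F3)] If $A\in\R^{m\times m}$ is fixed and $1\le t\le m$, then $|w^\top Aw-\tr A|\le C\|A\|_\op\sqrt{mt}$ with probability at least $1-2e^{-t}$ \cite{rv}.
\item[(F4)] If $P\ne0$ is a polynomial of degree at most $J$ and $\xi$ is a standard Gaussian vector, then $\Pb(|P(\xi)|\le t\,(\E P(\xi)^2)^{1/2})\le CJt^{1/J}$ \cite{cw}.
\item[(F5)] The pseudoinverses of two matrices of equal rank satisfy $\|A^+-B^+\|_\op\le2\|A^+\|_\op\|B^+\|_\op\|A-B\|_\op$.
If $A$ is diagonalized by a matrix with condition number $K$, every eigenvalue of $A+E$ is within $K\|E\|_\op$ of an eigenvalue of $A$.
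These are the theorems of Wedin and of Bauer and Fike \cite{stewart}.
\end{enumerate}

The four lemmas below are proved in Appendix \ref{ap:aux}.

\subsection{Results at initialization}

\begin{lem}\label{lem:init}
Let $m\ge C\iota^3$.
With probability at least $1-\delta$, the following hold at $\theta_0$, for every training input and $1\le l\le L$:
\begin{enumerate}
\item $\|W^{(l+1)}\|_\op\le C\sqrt m$, $\ c\le\|z^{(l)}\|\le C$ and $\|h^{(l)}\|_\infty\le C\sqrt\iota$;
\item $\#\{v:|h^{(l)}_v|\le m^{-1/3}\}\le Cm^{2/3}$ and $\tr D^{(l)}\ge cm$;
\item $\|W^{(l+1)\top}\beta^{(l+1)}\|_\infty\le C\sqrt\iota$ and $|f|\le C\sqrt{\log(2n/\delta)}$;
\item $c\le\kappa_i\le C$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:gram}
Let Assumption \ref{ass:data} hold, put $Q=(nd/(\sigma\delta))^C$, and let $G^{(l)}$ be the Gram matrix of the vectors $z^{(l)}(x_i;\theta_0)$.
If $m\ge Q^C$, then $\lambda_{\min}(G^{(L)})\ge1/Q$ with probability at least $1-\delta$.
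\end{lem}

\subsection{Approximation by linearization}

\begin{lem}\label{lem:ball}
On the event of Lemma \ref{lem:init}, let $1\le R\le c\sqrt m$ and put $\zeta=CR\sqrt\iota\,m^{-1/6}$.
Every run with budget $R$ stays in a ball $\mathcal B$ of radius $CR$ around $\theta_0$.
On $\mathcal B$, for every training input:
\begin{enumerate}
\item the vectors $z^{(l)}$, $\beta^{(l)}$, $\bar\beta$ and $\nabla f$ have norm at most $C$;
\item $z^{(l)}$ and $\bar\beta$ are within $CR/\sqrt m$ of their initial values;
\item $\beta^{(l)}$ and $\nabla f$ are within $\zeta$ of their initial values;
\item the function $\theta\mapsto f(x_i;\theta)-\nabla f(x_i;\theta_0)\cdot\theta$ is $\zeta$-Lipschitz.
\end{enumerate}
\end{lem}

\subsection{Tensor decomposition}

\begin{lem}\label{lem:tensor}
Let Assumption \ref{ass:data} hold, and let $k=2r+1$, $B\ge1$ and $Q=(ndB/(\sigma\delta))^C$.
There is a randomized algorithm, running in time $d^C$, for which the following holds with probability at least $1-\delta$.
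Whenever $B^{-1}\le|\lambda_i|\le B$ for all $i$, and the input tensor is within $\eps\le1/Q$ of $\sum_i\lambda_ix_i^{\otimes k}$, the output satisfies $\dist(\hat\X,\X)\le Q\eps$.
\end{lem}

\section{Proof of Theorem \ref{thm:main} and Propositions \ref{prop:stat} and \ref{prop:probe}}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Work on the event of Lemma \ref{lem:init}.
Write $\nu=\nu(s)$ and $M=M(s)$, and note that $M\ge1$.
Put
\[
 z_{t,i}=z^{(1)}(x_i;\theta_t),\qquad\beta_{t,i}=\beta^{(2)}(x_i;\theta_t),\qquad\bar\beta_t=\bar\beta(\theta_t),
\]
and let $\Psi_t\in\R^m$ have entries $m^{-1/2}\psi(W^{(1)}_v)$, evaluated at $\theta_t$.
Then $\|\Psi_t\|_\infty\le m^{-1/2}$ and $\|\Psi_t\|\le1$.
By Lemma \ref{lem:ball} and the Lipschitz bound on $\psi$,
\begin{equation}\label{eq:move}
 \|\Psi_T-\Psi_0\|+\|\bar\beta_T-\bar\beta_0\|+\|z_{t,i}-z_{0,i}\|\le CR/\sqrt m .
\end{equation}
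By \eqref{eq:backprop}, the second layer moves from $W$ to $W+V$, where $V=\sum_{t,i}a_{t,i}\beta_{t,i}z_{t,i}^\top$ and $\|V\|\le CR$.
Taylor's formula gives
\[
 s(W+V)=s(W)+V+N\odot V+E,\qquad N_{uv}=s'(W_{uv})-1,\qquad|E_{uv}|\le MV_{uv}^2 .
\]
We estimate the contribution of each term to $\T_\psi(\theta_T)=\bar\beta_T^\top s(W+V)\Psi_T$.

\begin{enumerate}
\item The entries of $s(W)$ are independent and symmetric, have variance $\nu^2$, and are independent of $(\bar\beta_0,\Psi_0)$.
Since $\E\|\bar\beta_0\|^2=1$, Chebyshev's inequality gives $|\bar\beta_0^\top s(W)\Psi_0|\le\nu/\sqrt\delta$ with probability at least $1-\delta$.
By (F2), $\|s(W)\|_\op\le C(\nu\sqrt m+M\sqrt\iota)$ with the same probability.
Using \eqref{eq:move},
\[
 |\bar\beta_T^\top s(W)\Psi_T|\le\nu/\sqrt\delta+CR\big(\nu+M\sqrt{\iota/m}\big).
\]

\item We have $\bar\beta_T^\top V\Psi_T=\sum_{t,i}a_{t,i}(\bar\beta_T\cdot\beta_{t,i})(z_{t,i}\cdot\Psi_T)$.
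The first scalar product is within $C\zeta$ of $\kappa_i$, and the second is within $CR/\sqrt m$ of $z_{0,i}\cdot\Psi_0$.
The latter is an average of $m$ independent copies of the sub-Gaussian variable $\Phi(w\cdot x_i)\psi(w)$.
With probability at least $1-\delta$, it is within $C\sqrt{\iota/m}$ of its mean for every $i$.
Hence
\[
 \Big|\bar\beta_T^\top V\Psi_T-\sum_ia_i\kappa_i\,\E[\Phi(w\cdot x_i)\psi(w)]\Big|\le CR\zeta .
\]

\item We have $\bar\beta_T^\top(N\odot V)\Psi_T=\sum_{t,i}a_{t,i}(\bar\beta_T\odot\beta_{t,i})^\top N(z_{t,i}\odot\Psi_T)$.
The entries of $N$ are independent, centered and bounded by $2M$.
The vector $z_{0,i}\odot\Psi_0$ is independent of $N$ and has norm at most $C/\sqrt m$.
By Hoeffding's inequality, with probability at least $1-\delta$,
\[
 \max_i\|N(z_{0,i}\odot\Psi_0)\|_\infty\le CM\sqrt{\iota/m}.
\]
By Cauchy--Schwarz and \eqref{eq:move}, the $\ell^1$ norm of $z_{t,i}\odot\Psi_T-z_{0,i}\odot\Psi_0$ is at most $CR/\sqrt m$, and that of $\bar\beta_T\odot\beta_{t,i}$ is at most $C$.
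This term is therefore at most $CRM(\sqrt\iota+R)/\sqrt m$ in absolute value.

\item Finally, $|\bar\beta_T^\top E\Psi_T|\le M\|\bar\beta_T\|_\infty\|\Psi_T\|_\infty\|V\|^2\le CMR^2/\sqrt m$.
\end{enumerate}
All the events used depend on $\theta_0$ alone, so the four bounds hold for all runs at once.
Adding them proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:probe}]
\emph{Step 1: smoothing.}
Choose $t_0>0$ with $\int_{t_0}^\infty p=1/(8d)$.
If $0\le t\le t_0$ and $(\log p)'(t)=-A<0$, log-concavity and the bound $p\le1$ give
\[
 \frac1{8d}\le\int_t^\infty p(t)e^{-A(t'-t)}\,dt'\le\frac1A .
\]
Thus $\log p$ is $8d$-Lipschitz on $[-t_0,t_0]$.

Put $h=1/(8d^2)$.
The interval $[-t_0+h,t_0-h]$ has $p$-mass at least $1-1/(2d)$.
Restrict $p$ to it, normalize, and convolve with $h^{-1}\vartheta(\cdot/h)$, where $\vartheta$ is a fixed smooth, even, log-concave density supported in $[-1,1]$.
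The result $\varphi$ is a smooth, even, log-concave density supported in $[-t_0,t_0]$.
The Lipschitz bound on $\log p$ gives
\[
 \varphi\le e^{2/d}p,\qquad|\varphi^{(j)}|\le Cd^{2j}p\quad(j\le k+1).
\]
Consequently, for $j\le k$, the function $\varphi^{(j)}/p$, extended by zero, is bounded by $d^C$ and is $d^C$-Lipschitz on $\R$.

\emph{Step 2: definition of $\psi$.}
Let $\chi(w)=\prod_j\varphi(w_j)$, let $\xi$ be a standard Gaussian vector in $\R^d$, and let $J\le C$ be the positive integer chosen in Step 3.
Put
\[
 \psi(w)=(-1)^k\,\frac{\nabla^k\big[(1+\xi\cdot w)^J\chi(w)\big]}{\prod_jp(w_j)}
\]
on $[-t_0,t_0]^d$, and $\psi=0$ elsewhere.
Each entry is a sum of at most $2^k$ terms.
Each term is a derivative of $(1+\xi\cdot w)^J$ times $d$ factors of the form $\varphi^{(j)}/p$, of which all but at most $k$ are bounded by $e^{2/d}$.
On the event $\|\xi\|^2\le d/\delta$, which has probability at least $1-\delta$, the entries are therefore bounded and Lipschitz with constant $(d/\delta)^C$.

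For $x\in\mathbb X$, let $\pi_{x,\xi}$ be the density of the image of $(1+\xi\cdot w)^J\chi(w)\,dw$ under $w\mapsto w\cdot x$.
It is smooth and compactly supported.
Integrating by parts $k$ times,
\[
 \E_w[\Phi(w\cdot x)\psi(w)]=P_x(\xi)\,x^{\otimes k},\qquad P_x(\xi)=\langle\Phi^{(k)},\pi_{x,\xi}\rangle,
\]
where the pairing is that of distributions.
The function $P_x$ is a polynomial of degree at most $J$.
Put $\gamma_i=P_{x_i}(\xi)$.
The entry with index $(d,\dots,d)$ of this identity gives the upper bound on $|\gamma_i|$.

\emph{Step 3: a moment that does not vanish.}
The probability density $\pi_x=\pi_{x,0}$ is even and log-concave.
Since $\varphi\le C$, its variance is at least $c$.
It is thus bounded and sub-Gaussian, uniformly in $x$, $d$ and $p$.
Put $\mu_j=\langle\Phi^{(k)},z^j\pi_x(z)\rangle$.
We claim that $J$ and $c$ can be chosen so that always
\begin{equation}\label{eq:moment}
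 \max_{0\le j\le J}|\mu_j|\ge c .
\end{equation}
Under Assumption \ref{ass:act}(a), $\Phi''$ is $1-\alpha$ times the Dirac mass at $0$.
Take $J=k-2$.
Then $|\mu_J|=(1-\alpha)J!\,\pi_x(0)\ge c$ by (F1).

Under Assumption \ref{ass:act}(b), suppose that the claim fails.
There are then variables $Z_q$, uniformly sub-Gaussian and with uniformly bounded densities, such that $|\E[\Phi^{(k)}(Z_q)Z_q^j]|\le1/q$ for all $j\le q$.
A subsequence converges in law to a sub-Gaussian variable $Z$ with a bounded density, and $\E[\Phi^{(k)}(Z)Z^j]=0$ for all $j$.
Polynomials are dense in $L^2$ of a sub-Gaussian law, so $\Phi^{(k)}(Z)=0$ almost surely.
This is impossible, because the nonzero analytic function $\Phi^{(k)}$ has at most countably many zeros.

\emph{Step 4: anti-concentration.}
We have $P_x(tx)=\sum_j\binom Jj\mu_jt^j$.
By \eqref{eq:moment} and the equivalence of norms on polynomials of degree $J$, there is $t\in[0,1]$ with $|P_x(tx)|\ge c$.
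Expand $P_x$ in orthonormal Hermite polynomials.
There are at most $(d+1)^J$ of them, and each is bounded by $C$ at $tx$.
By Cauchy--Schwarz, $\E P_x(\xi)^2\ge cd^{-J}$.
Now (F4) and a union bound give $\min_i|\gamma_i|\ge(\delta/(nd))^C$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If the exponent in $\Delta$ is large enough, $\Delta\le1$ implies all the conditions on $m$ used below.
Draw $\psi$ as in Proposition \ref{prop:probe}, and condition on its conclusion.
Apply Proposition \ref{prop:stat} to each of the $d^k$ entries of $\psi/\Lambda$, with $\delta/d^k$ in place of $\delta$.
With $\lambda_i=a_i\kappa_i\gamma_i$ and $B=(ndR/(a_*\delta))^C$, we obtain, for all runs at once,
\[
 \Big\|\T_\psi(\theta_T)-\sum_i\lambda_ix_i^{\otimes k}\Big\|\le B\left(\nu(s)+\Big(\frac{M(s)}{m^{1/2}}+\frac1{m^{1/6}}\Big)\sqrt{\log m}\right).
\]
Since $a_*\le|a_i|\le R$, Lemma \ref{lem:init} and Proposition \ref{prop:probe} give $B^{-1}\le|\lambda_i|\le B$.
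The result follows from Lemma \ref{lem:tensor}.
Computing $\T_\psi(\theta_T)$ takes $m$ evaluations of $\psi$ and $m^2d^C$ further operations.
\end{proof}

\section{Proof of Proposition \ref{prop:gd} and Corollary \ref{cor:default}}

\begin{proof}[Proof of Proposition \ref{prop:gd}]
\emph{Logistic loss.}
This part holds for every $\eta\le1$.
We have $a_{t,i}=\frac\eta n\,y_i/(1+e^{y_if(x_i;\theta_t)})$, so the budget is at most $T$.
The sign of $a_{t,i}$ does not depend on $t$, and hence
\[
 |a_i|\ge|a_{0,i}|\ge\frac\eta{2n}\,e^{-|f(x_i;\theta_0)|}.
\]
Item 3 of Lemma \ref{lem:init} gives the claim.

\emph{Square loss.}
Let $\varrho_t\in\R^n$ have entries $y_i-f(x_i;\theta_t)$, so that $a_{t,i}=\eta\varrho_{t,i}/n$.
Let $K_{ij}=\frac1n\nabla f(x_i;\theta_0)\cdot\nabla f(x_j;\theta_0)$, and let $\bar K$ be the expectation of $K$ over the last layer, with the other layers fixed.
By \eqref{eq:backprop}, $nK_{ij}-G^{(L)}_{ij}$ is a quadratic form in $W^{(L+1)}$.
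Its matrix has operator norm at most $C/m$ when the other layers satisfy item 1 of Lemma \ref{lem:init}.
Moreover, $n\bar K\succeq G^{(L)}$.
By (F3) and Lemmas \ref{lem:init} and \ref{lem:gram}, with probability at least $1-C\delta$,
\[
 \|K-\bar K\|_\op\le C\sqrt{\iota/m},\qquad\lambda\,\Id\preceq\bar K\preceq C\,\Id,\qquad\|\varrho_0\|\le1/\lambda,
\]
where $\lambda=(\sigma\delta/(nd))^C$.
For $\eta\le c$ we also have $\eta\bar K\preceq\Id$.

Apply Lemma \ref{lem:ball} with $R=2/\lambda^2$.
As long as $\theta_t,\theta_{t+1}\in\mathcal B$, its items 3 and 4 give
\begin{equation}\label{eq:res}
 \varrho_{t+1}=(\Id-\eta\bar K)\varrho_t+\eta e_t,\qquad\|e_t\|\le C\zeta\|\varrho_t\| .
\end{equation}
For $m$ as in the statement, $C\zeta\le\lambda/2$.
We show by induction that $\|\varrho_t\|\le(1-\eta\lambda/2)^t\|\varrho_0\|$.
If this holds up to time $t$, the run up to $\theta_{t+1}$ has budget at most $\eta\sum_{t'\le t}\|\varrho_{t'}\|\le R$.
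Thus $\theta_{t+1}\in\mathcal B$, and \eqref{eq:res} gives the bound at time $t+1$.
In particular, the budget is at most $R$ for every $T$.

Put $S_T=\eta\sum_{t<T}(\Id-\eta\bar K)^t$, the discrete-time version of the operator $I_t$ of \cite{mosig}.
Solving \eqref{eq:res} and summing over $t$, we find that the vector $a=(a_i)_i$ satisfies
\begin{equation}\label{eq:coef}
 \|na-S_T\varrho_0\|\le\frac\eta\lambda\sum_t\|e_t\|\le\frac{C\zeta}{\lambda^3}.
\end{equation}
Given the first $L$ layers, $S_T$ is deterministic, and
\[
 (S_T\varrho_0)_i=(S_Ty)_i-W^{(L+1)}v_i,\qquad v_i=\sum_j(S_T)_{ij}\,z^{(L)}(x_j;\theta_0).
\]
Since $S_T\succeq\eta\,\Id$ and $G^{(L)}\succeq\lambda\,\Id$, we have $\|v_i\|\ge\eta\sqrt\lambda$.
These conditions involve only the first $L$ layers.
By (F1) and a union bound, $\min_i|(S_T\varrho_0)_i|\ge\delta\eta\sqrt\lambda/n$ outside an event of probability $2\delta$.
For $m\ge Q^C$, the error in \eqref{eq:coef} is less than half of this number, which finishes the proof.
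\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:default}]
Let $\vartheta$ be a fixed smooth probability density supported in $(0,1)$, and put $h=m^{-1/5}<1\le b$.
Define $s$ by
\[
 s(0)=0,\qquad s'(t)=\frac Ah\,\vartheta\Big(\frac{b-|t|}h\Big),
\]
with $A$ chosen so that $\int s'p=1$.
Then $A\le1/(2p_0)$, $|s|\le A$, and $s$ vanishes on $[-b+h,b-h]$.
Hence $\nu(s)\le A\sqrt{2h}$ and $M(s)\le CAh^{-2}$.
The second factor of $\Delta$ is at most $Cm^{-1/10}\sqrt{\log m}$.
Combine Theorem \ref{thm:main} with Proposition \ref{prop:gd}.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}

\begin{proof}[Proof of part 1]
We may assume that $\I<\infty$.
In this proof, constants depend on $d,T,b,\Phi$.
The idea is to express an infinitesimal change of the input as an infinitesimal change of the initialization.

Let $x_\tau=x+\tau e$, with $\|e\|=1$, run along the segment from $x$ to $x'$.
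Let $\mathcal R_\tau$ be the corresponding empirical risk and $F_\tau$ the map $\theta_0\mapsto\theta_T$.
Fix $\tau$, and put
\[
 A_t=\Id-\eta\nabla^2\mathcal R_\tau(\theta_t),\qquad g=-\eta\,\partial_\tau\nabla\mathcal R_\tau .
\]

\emph{Step 1: bounds along the run.}
The network is $m^{-1/2}$ times a sum of $m$ terms, each a fixed smooth function of the input and of the $d+1$ parameters of one neuron.
On the cube $\|\theta\|_\infty\le2b$, the derivatives in $\theta$ of $f$ and $\partial_\tau f$, of orders one to three, therefore have entries $\mathcal O(m^{-1/2})$.
Entries that involve two different neurons vanish.
The first three derivatives of $\ell$ are bounded.
Each step thus moves each coordinate by $\mathcal O(m^{-1/2})$, and for $m\ge m_0$ a run started in $\|\theta_0\|_\infty<3b/2$ stays in the cube.

The Hessian $\nabla^2\mathcal R_\tau$ is an average of the matrices $\ell''\nabla f\nabla f^\top+\ell'\nabla^2f$.
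Its absolute row sums are bounded by a constant depending only on $d,b,\Phi$.
For $\eta\le\eta_0$, both $A_t$ and $A_t^{-1}$ have norm at most $2$ as operators on $\ell^\infty$ and, by symmetry, on $\ell^2$.
Differentiating once more, the matrix $\nabla^3\mathcal R_\tau[v]$ is an average of
\[
 \ell'''(\nabla f\cdot v)\nabla f\nabla f^\top+\ell''\big(\nabla^2f\,v\,\nabla f^\top+\nabla f\,v^\top\nabla^2f+(\nabla f\cdot v)\nabla^2f\big)+\ell'\nabla^3f[v].
\]
Since $\|\nabla f\|$, $\|\nabla^2f\|$ and $\|\nabla^3f\|$ are bounded, $\|\nabla^3\mathcal R_\tau[v]\|\le C\|v\|$.

Put $Z=\partial_\tau f(x_\tau;\theta_0)$ and $Y=(1+|Z|)/n$.
Along the run, $|\partial_\tau f(x_\tau;\theta_t)-Z|\le C$.
Since $g=-\frac\eta n(\ell''\,\partial_\tau f\,\nabla f+\ell'\,\partial_\tau\nabla f)$, evaluated at $x_\tau$, we obtain
\[
 \|g(\theta_t)\|_\infty\le CY/\sqrt m,\qquad\|\nabla g(\theta_t)\|\le CY .
\]

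\emph{Step 2: a vector field on initializations.}
Define functions of $\theta_0$ by $U_T=0$ and $A_tU_t=g(\theta_t)+U_{t+1}$, and put $U=U_0$.
Write $\mathrm D$ for the Jacobian with respect to $\theta_0$.
We have $\mathrm DF_\tau=A_{T-1}\cdots A_0$ and $\partial_\tau\theta_{t+1}=A_t\partial_\tau\theta_t+g(\theta_t)$, so
\begin{equation}\label{eq:field}
 \partial_\tau F_\tau=(\mathrm DF_\tau)\,U .
\end{equation}
Differentiating the recursion gives
\[
 A_t\,\mathrm DU_t=\big(\eta\nabla^3\mathcal R_\tau(\theta_t)[U_t]+\nabla g(\theta_t)\big)\mathrm D\theta_t+\mathrm DU_{t+1},\qquad\|\mathrm D\theta_t\|_\op\le2^T .
\]
By Step 1 and backward induction on $t$,
\begin{equation}\label{eq:U}
 \|U\|_\infty\le CY/\sqrt m,\qquad\|\mathrm DU\|\le CY .
\end{equation}

\emph{Step 3: its divergence.}
Let $\mathbf p$ be the density of $\theta_0$, and let $\rho_u$ be $p'/p$ evaluated at its $u$-th coordinate.
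Put
\[
 \Gamma_u=\partial_u(\mathbf pU_u)/\mathbf p=\rho_uU_u+\partial_uU_u,\qquad\Gamma=\sum_u\Gamma_u .
\]
The density $p$ is absolutely continuous with compact support, and $U$ is smooth near the support of $\mathbf p$.
For $u\ne v$, the function $\rho_v$ does not depend on the $u$-th coordinate.
As in the isometry for Skorokhod integrals \cite{nualart}, two integrations by parts give
\[
 \E[\Gamma_u\Gamma_v]=-\int\mathbf p\,U_u\,\partial_u\Gamma_v=-\int U_u\,\partial_v(\mathbf p\,\partial_uU_v)=\E[\partial_vU_u\,\partial_uU_v].
\]
It follows that
\[
 \E\,\Gamma^2\le2\sum_u\E[\rho_u^2U_u^2]+2\,\E\|\mathrm DU\|^2 .
\]
The variable $Z$ is a sum of $m$ independent centered terms of size $\mathcal O(m^{-1/2})$, and only one of them depends on a given coordinate.
Hence $\E Z^2\le C$ and $\E[\rho_u^2(1+Z^2)]\le C\I$.
There are $m(d+1)$ coordinates and $\I\ge1$, so \eqref{eq:U} yields $\E\,\Gamma^2\le C\I/n^2$.

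\emph{Step 4: conclusion.}
Let $\phi$ be smooth with $|\phi|\le1$.
By \eqref{eq:field} and integration by parts,
\[
 \Big|\frac d{d\tau}\E\,\phi(F_\tau)\Big|=\big|\E[\nabla(\phi\circ F_\tau)\cdot U]\big|=\big|\E[\phi(F_\tau)\,\Gamma]\big|\le\frac{C\sqrt\I}n .
\]
Integrate over $0\le\tau\le\|x-x'\|$ and take the supremum over $\phi$.
\end{proof}

\begin{proof}[Proof of part 2]
For the lower bound, assume that $\I<\infty$.
Take $\X$ as in the statement, with arbitrary labels, and move one input inside $\mathbb X$ by a distance $\tau=c'\I^{-1/2}\le c'$.
If $c'$ is small enough, the new inputs $\X'$ satisfy Assumption \ref{ass:data} and $\dist(\X,\X')=\tau$.
By part 1, we may also arrange that the two laws of $\theta_T$ are within $1/4$ in total variation for all $m\ge m_0$.
An estimator with error less than $\tau/2$, with probability at least $3/4$ on both datasets, would force this distance to be at least $1/2$.
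Hence $\mathcal E_m(p)\ge\tau/2$.

For the upper bound, apply Theorem \ref{thm:main} and the logistic case of Proposition \ref{prop:gd}, each with $\delta=1/8$.
They give a constant $C_2$, independent of $m$, $p$ and $s$, such that $\limsup_m\mathcal E_m(p)\le C_2\nu(s)$ whenever $C_2\nu(s)<1$.
The same inequality holds otherwise, since the constant guess $\hat x_i=(0,\dots,0,1)$ has error at most one.
Take the infimum over $s$ and use \eqref{eq:huber}.
\end{proof}

\section{Proofs of the auxiliary results}\label{ap:aux}

Under Assumption \ref{ass:act}, $\Phi'$ is bounded and
\begin{equation}\label{eq:gate}
 |\Phi'(t+t')-\Phi'(t)|\le C|t'|+C\,\mathbf 1\{|t|\le|t'|\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:init}]
The bounds on the operator norms follow from (F2).
We prove the rest of items 1 and 2 by induction on $l$.
Condition on the earlier layers, with $c\le\|z^{(l-1)}\|\le C$.
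The entries of $h^{(l)}$ are independent copies of $H=w\cdot z^{(l-1)}$, which is symmetric and sub-Gaussian and has a bounded density.
In particular, $\Pb(|H|\le m^{-1/3})\le Cm^{-1/3}$.
The odd part $\Phi_{\mathrm o}$ of $\Phi$ has a derivative that is bounded away from zero on compact sets.
By symmetry,
\begin{equation}\label{eq:slope}
 \E\,\Phi'(H)=\E\,\Phi_{\mathrm o}'(H)\ge c,\qquad C\ge\E\,\Phi(H)^2\ge\E\,\Phi_{\mathrm o}(H)^2\ge c .
\end{equation}
The inequalities of Hoeffding and Bernstein, with a union bound, complete the induction.

Both $f$ and each entry of $W^{(l+1)\top}\beta^{(l+1)}$ are linear forms in $W^{(L+1)}$.
Their coefficient vectors depend only on the other layers and have norm at most $C$.
Hoeffding's inequality gives item 3.

For item 4, we have $\kappa_i=1$ if $L=1$.
Otherwise, at the input $x_i$, put $A^{(2)}=D^{(2)}$ and $A^{(l)}=m^{-1}D^{(l)}W^{(l)}A^{(l-1)}W^{(l)\top}$ for $3\le l\le L$.
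Then
\[
 \kappa_i=m^{-1}W^{(L+1)}A^{(L)}W^{(L+1)\top}.
\]
The matrix $A^{(l-1)}$ is independent of $W^{(l)}$ and has operator norm at most $C$.
Applying (F3) to every row of $W^{(l)}$ gives
\[
 \frac{\tr A^{(l)}}m=\frac{\tr D^{(l)}}m\cdot\frac{\tr A^{(l-1)}}m+\mathcal O\big(\sqrt{\iota/m}\big),\qquad\kappa_i=\frac{\tr A^{(L)}}m+\mathcal O\big(\sqrt{\iota/m}\big).
\]
Item 2 now gives $c\le\kappa_i\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Let $\bar G^{(l)}$ be the expectation of $G^{(l)}$ given the earlier layers.
By Bernstein's inequality and Lemma \ref{lem:init}, with probability at least $1-C\delta$ we have $\|G^{(l)}-\bar G^{(l)}\|_\op\le Cn\sqrt{\iota/m}$ for all $l$.

Fix one map $\psi$ satisfying the conclusion of Proposition \ref{prop:probe}.
Since the last coordinate of $x_i$ is one, $x_i^{\otimes r}$ is a slice of $x_i^{\otimes k}$.
For $v\in\R^n$, Assumption \ref{ass:data} and Cauchy--Schwarz give
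\[
 \frac{\sigma\|v\|}\Lambda\le\Big\|\sum_iv_i\gamma_ix_i^{\otimes k}\Big\|=\Big\|\E\Big[\psi(w)\sum_iv_i\Phi(w\cdot x_i)\Big]\Big\|\le d^{k/2}\Lambda\,(v^\top\bar G^{(1)}v)^{1/2}.
\]
Thus $\lambda_{\min}(\bar G^{(1)})\ge(\sigma\delta/(nd))^C$.

Next let $l\ge1$ and $z=z^{(l)}(x_i;\theta_0)$, so that $c\le\|z\|\le C$ and $\|z\|_\infty\le C\sqrt{\iota/m}$.
Put $H=w\cdot z$ and $H_j=H-w_jz_j$.
Since $w_j$ is centered, has variance one and is independent of $H_j$,
\[
 \E[w_j\Phi(H)]=z_j\,\E\Big[w_j^2\int_0^1\Phi'(H_j+tw_jz_j)\,dt\Big]=z_j\big(\E\,\Phi'(H_j)+\mathcal O(|z_j|)\big)=z_j\big(\E\,\Phi'(H)+\mathcal O(|z_j|)\big).
\]
Here we used \eqref{eq:gate}, the bounded density of $H$, and the fact that all the arguments of $\Phi'$ lie within $b|z_j|$ of $H$.
Hence $\E[w\,\Phi(H)]$ is within $C\sqrt{\iota/m}$ of $(\E\,\Phi'(H))\,z$.
The coordinates of $w$ are orthonormal in $L^2$.
Bessel's inequality and \eqref{eq:slope} therefore give
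\[
 (v^\top\bar G^{(l+1)}v)^{1/2}\ge\Big\|\sum_iv_i\,\E\big[w\,\Phi(w\cdot z^{(l)}(x_i;\theta_0))\big]\Big\|\ge\Big(c\,\lambda_{\min}(G^{(l)})^{1/2}-C\sqrt{n\iota/m}\Big)\|v\| .
\]
Induction on $l$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
Consider a ball around $\theta_0$ of radius $R'$, with $1\le R'\le c\sqrt m$, and mark initial values by a subscript $0$.
On this ball, $\|W^{(l)}\|_\op\le C\sqrt m$ for $l\ge2$.
Induction on $l$ gives $\|h^{(l)}-h_0^{(l)}\|\le CR'$ and $\|z^{(l)}-z_0^{(l)}\|\le CR'/\sqrt m$.
Telescoping the product that defines $\bar\beta$ gives $\|\bar\beta-\bar\beta_0\|\le CR'/\sqrt m$.
Item 1 follows from \eqref{eq:backprop}, with a constant that does not depend on $R'$.
By induction on $t$, a run with budget $R$ therefore stays within $CR$ of $\theta_0$.
Take $R'=CR$, which proves item 2.

If $|h^{(l)}_{0,v}|\le|h^{(l)}_v-h^{(l)}_{0,v}|$, then either the left side is at most $m^{-1/3}$ or the right side exceeds $m^{-1/3}$.
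By item 2 of Lemma \ref{lem:init}, there are at most $CR^2m^{2/3}$ such indices $v$.
Hence $\|D^{(l)}-D_0^{(l)}\|\le CRm^{1/3}$ by \eqref{eq:gate}.
By \eqref{eq:backprop},
\[
 \|\beta^{(l)}-\beta_0^{(l)}\|\le\frac{\|D^{(l)}-D_0^{(l)}\|}{\sqrt m}\,\|W_0^{(l+1)\top}\beta_0^{(l+1)}\|_\infty+\frac{CR}{\sqrt m}+C\|\beta^{(l+1)}-\beta_0^{(l+1)}\| .
\]
Backward induction on $l$ and item 3 of Lemma \ref{lem:init} give item 3.

Finally, no $z^{(l)}$ vanishes on $\mathcal B$, so for almost every $\theta\in\mathcal B$ all the preactivations are nonzero.
At these points $f$ is differentiable, with gradient given by \eqref{eq:backprop}.
Since $f$ is locally Lipschitz and $\mathcal B$ is convex, item 4 follows from item 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tensor}]
Let $X$ be the $d^r\times n$ matrix with columns $x_i^{\otimes r}$, so that $\|X^+\|_\op\le1/\sigma$ and $\|X\|_\op\le C\sqrt n$.
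Let $e_1,\dots,e_d$ be the standard basis of $\R^d$.
Contracting one index of the exact tensor with $v\in\R^d$ gives the matrix
\[
 T_v=X\,\mathrm{diag}(\lambda_i\,v\cdot x_i)\,X^\top .
\]
Since $e_d\cdot x_i=1$, the matrix $T_{e_d}$ has rank $n$ and $\|T_{e_d}^+\|_\op\le B/\sigma^2$.
Moreover,
\[
 N_v:=T_vT_{e_d}^+=X\,\mathrm{diag}(v\cdot x_i)\,X^+ .
\]
The eigenvalues of $N_v$ are the numbers $v\cdot x_i$, together with $d^r-n$ zeros.
The columns of $X$ and an orthonormal basis of their orthogonal complement form an eigenbasis with condition number at most $C\sqrt n/\sigma$.

The algorithm forms the same contractions $\hat T_v$ of its input.
It defines $\hat N_v$ as the product of $\hat T_v$ and the pseudoinverse of a best rank-$n$ approximation of $\hat T_{e_d}$.
That approximation is within $2\eps$ of $T_{e_d}$, and its $n$-th singular value is at least $\sigma^2/(2B)$.
By (F5), for $\|v\|\le6$, every eigenvalue of every matrix on the segment from $N_v$ to $\hat N_v$ is within $\eps'=(2nB/\sigma)^C\eps$ of the spectrum of $N_v$.

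Assumption \ref{ass:data} implies that $\|x_i-x_j\|\ge c\sigma$ for $i\ne j$.
Draw $\omega$ uniformly from the unit sphere and put $g=c\sigma\delta/(n^2\sqrt d)\le1$.
With probability at least $1-\delta$, the numbers $\omega\cdot x_i$ are $g$-separated.
Define
\[
 v_0=\omega+4e_d,\qquad v_j=v_0+\frac g4\,e_j\quad(1\le j<d).
\]
For each $j$, the numbers $v_j\cdot x_i$ are at least $2$ and are $g/2$-separated.
Their order does not depend on $j$.

If the exponent in $Q$ is large enough, then $\eps'<g/4$.
The discs of radius $\eps'$ around these numbers and around $0$ are then disjoint.
By continuity of the eigenvalues along the segment, the disc around each $v_j\cdot x_i$ contains exactly one eigenvalue of $\hat N_{v_j}$.
Sorting the $n$ largest real parts of the eigenvalues thus gives all the $v_j\cdot x_i$ within $\eps'$, with one labeling for all $j$.
The $j$-th coordinate of $x_i$ equals $\frac4g(v_j\cdot x_i-v_0\cdot x_i)$, so it is recovered within $8\eps'/g$.
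This gives $\dist(\hat\X,\X)\le8\sqrt d\,\eps'/g\le Q\eps$.
\end{proof}

\end{document}
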